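# What the residuals of a volatility model determine about the tail process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fit of a volatility model to the extremes of a time series is often judged from its residuals, as in Davis, Drees, Segers and Warchoł [J. Econometrics (2018) 205, 508–525]. We determine what such a check can establish for the GARCH(1,1) and APARCH(1,1) models. Suppose that any $m$ consecutive residuals have exactly the joint law prescribed by the model, and consider the exceedances of a high threshold $u$. There are two sharp transitions, at $m\sim\underline c\log u$ and $m\sim\overline c\log u$, with explicit constants $\underline c<\overline c$. Above the second, the data have the exceedance probability and the tail process of the model. Below it, they may have any tail index and any tail process. Between the two, the model can understate the exceedance probability but cannot overstate it. For fixed $m$, every tail process belongs to a stationary series whose residuals are $m$-wise independent and standard normal. We also characterize the possible pairs of tail processes of the data and the residuals. If the tail indices are $\alpha$ and $\kappa$, the only constraint is that the residual tail process has at most $\kappa/\alpha$ nonzero entries.

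## 1 Introduction

A volatility model for financial returns is usually validated through its residuals. The returns are divided by the fitted volatilities, and the resulting series is searched for departures from the assumed innovation law and for serial dependence. Standard tools are the portmanteau test of Li and Mak (1994) and the test of Brock et al. (1996). If nothing is found, the model is used to compute the frequency of large losses and the way they cluster. The justification is that the residuals determine the data, so that iid residuals with the right law imply that the model is right. A diagnostic, however, examines only finitely many residuals at a time.

Diagnostics aimed at the extremes have been designed for this setting. Davis et al. (2012) apply the extremogram of Davis and Mikosch (2009) to GARCH residuals, and Hoga (2023) builds specification tests on residual extremal dependence. Davis et al. (2018) propose the spectral tail process as a tool for model confirmation. They compare its estimate with the values implied by fitted GARCH(1,1) and APARCH(1,1) models, and they also estimate it from the residuals of these models. We ask what follows for the extremes of the data when the residuals pass such checks.

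We recall the terminology of Basrak and Segers (2009). A strictly stationary real-valued series $X=(X_t)_{t\in\mathbb Z}$ is *regularly varying* with index $\alpha>0$ and *spectral tail process* $\Theta=(\Theta_t)_{t\in\mathbb Z}$ if

$$\mathcal L\big(X/u \,\big|\, |X_0|>u\big)\xrightarrow{d}\mathcal L(W\Theta),\qquad u\to\infty. \tag{1.1}$$

Here $|\Theta_0|=1$, the variable $W$ is Pareto($\alpha$) and independent of $\Theta$, and convergence is that of finite-dimensional distributions. The limit $W\Theta$ is the *tail process*. We call a pair $(\alpha,\Theta)$ *admissible* if it arises in this way from some stationary series. Serial extremal independence means that $\Theta_t=0$ for all $t\ne0$.

Our main result, Theorem 3.1, gives the number of lags that must be checked in order to confirm the model at level $u$. It is $\overline c\log u$, for an explicit constant $\overline c$. With slightly more lags, the limit in (1.1) is that of the model. With slightly fewer, every admissible limit is possible, even if the residuals have exactly the prescribed joint law over those lags. A second, smaller constant marks the point from which the model gives a lower bound for the exceedance probability. For the GARCH model that Davis et al. (2018) fit to the S&P500 index, each tenfold increase of the return period requires about 360 further lags.

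Two more results concern a single regularly varying series. Theorem 3.3 shows that $m$-wise independence of the residuals, at arbitrary lags, places no restriction on the spectral tail process of the data. Theorem 3.4 describes completely how the tail process of the residuals is related to that of the data. In particular, residuals whose tail index is less than twice that of the data are extremally independent, however wrong the model is.

For iid innovations, the extremes of these models are known from Kesten (1973), Goldie (1991), Mikosch and Stărică (2000) and Basrak et al. (2002). Roitershtein (2007) and Collamore (2009) obtain power tails for recursions with Markov-dependent coefficients. In all this work the full law of the driving sequence is specified. Our smaller constant is the one that governs exceedance times of perpetuities in Buraczewski et al. (2016).

It is known that $m$-wise independence does not preserve the classical limit theorems for sums (Benjamini et al., 2006; Bradley and Pruss, 2009). Two devices in our proofs come from the literature on limited independence: random polynomials (Joffe, 1974) and the correction of low-order marginals (Alon et al., 2003). Janßen (2019) and Dombry et al. (2018) construct max-stable series with a given spectral tail process, without constraints on residuals. Jalal and Rockinger (2008) found by simulation that the filtering method of McNeil and Frey (2000) also works for data that are not GARCH. We are not aware of earlier results on the tail processes compatible with given residual marginals.

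Section 2 sets up the filter and the diagnostics. The theorems are stated in Section 3 and applied to the fitted models of Davis et al. (2018) in Section 4. All proofs are in Section 5.

## 2 Methodology

### 2.1 Filter and residuals

Fix $\omega>0$, $a>0$, $0<b<1$, $\delta>0$ and $|\gamma|<1$. The APARCH(1,1) filter (Ding et al., 1993) assigns to a stationary series $X$ the volatilities and residuals

$$\sigma_t^\delta=\frac{\omega}{1-b}+a\sum_{j\ge1}b^{j-1}\big(|X_{t-j}|-\gamma X_{t-j}\big)^\delta,\qquad R_t=X_t/\sigma_t. \tag{2.1}$$

The GARCH(1,1) filter is the case $\delta=2$, $\gamma=0$. We do not assume that the filter is correctly specified. We only require the sum to be finite, which is the case for every regularly varying series.

With $A(z)=a(|z|-\gamma z)^\delta+b$, we have

$$\sigma_{t+1}^\delta=\omega+A(R_t)\sigma_t^\delta,\qquad \sigma_t^\delta=\omega\sum_{j\ge0}A(R_{t-1})\cdots A(R_{t-j}). \tag{2.2}$$

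To obtain the second identity, iterate the first. The partial sums are bounded by $\sigma_t^\delta$, so the products tend to zero. By stationarity, the remainder then tends to zero in probability.

Define $\sigma_{t,m}$ by keeping only the terms $j<m$ in (2.2), and put $X_{t,m}=\sigma_{t,m}R_t$. This is a function of $m$ consecutive residuals, and $|X_{t,m}|\le|X_t|$. The truncation error depends on the entire past. Nevertheless, it can be bounded using only the law of $m$ consecutive residuals.

**Lemma 2.1.** *For every stationary series $X$, every $m\ge1$ and every $\varepsilon>0$,*

$$\mathrm P\big[\sigma_0^\delta>(1+\varepsilon)\sigma_{0,m}^\delta\big]\le m\,\mathrm E\Big[\Big(\sum_{t=1}^m\log A(R_t)+\log(1+1/\varepsilon)+1\Big)^+\Big].$$

From (2.1) we also get

$$\sigma_t\ge\omega^{1/\delta},\qquad \sigma_t\ge(ab^{j-1})^{1/\delta}(1-|\gamma|)\,|X_{t-j}|,\quad j\ge1. \tag{2.3}$$

Induction on $k$ then gives, for $t_1<\dots<t_k$,

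$$|R_{t_1}|\cdots|R_{t_k}|\le C\,|X_{t_k}|, \tag{2.4}$$

where $C$ depends only on the filter and on the gaps between the times.

### 2.2 The model and its diagnostics

The model asserts that the residuals are iid with a law $F$. Let $Z$ have law $F$ and put

$$\Lambda(s)=\log\mathrm E\big[A(Z)^{s/\delta}\big].$$

We use the following conditions.

**(A)** $F$ has a continuous, strictly positive density on $\mathbb R$.

**(B)** There is $\alpha_0>0$ with $\Lambda(\alpha_0)=0$, and $\mathrm E|Z|^s<\infty$ for some $s>\alpha_0$.

For normal innovations, both hold as soon as $\mathrm E\log A(Z)<0$, which is the condition for strict stationarity.

Let $X^\circ_t=\sigma_t^\circ Z_t$ be the stationary series generated by the model. By Goldie (1991, Theorem 4.1), $u^{\alpha_0}\mathrm P[\sigma_0^\circ>u]$ has a finite, positive limit. The vector $(\operatorname{sign}(X_t^\circ)|X_t^\circ|^\delta)_{0\le t\le d}$ is an affine function of $(\sigma_0^\circ)^\delta$. Its coefficients are independent of $\sigma_0^\circ$ and have a finite moment of order greater than $\alpha_0/\delta$. By Breiman's lemma, in the multivariate form of Basrak et al. (2002), $X^\circ$ is therefore regularly varying with index $\alpha_0$. We denote its tail process by $Y^\circ$. For some $c_0>0$,

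$$v(u):=\mathrm P[|X^\circ_0|>u]\sim c_0u^{-\alpha_0}. \tag{2.5}$$

A residual diagnostic with maximal lag less than $m$ estimates some feature of the law of $(R_1,\dots,R_m)$. The most favourable outcome it could have, with unlimited data, is therefore that $X$ belongs to

$$\mathcal C_m=\{X\text{ stationary}:\ R_1,\dots,R_m\text{ are iid with law }F\}.$$

These classes decrease in $m$, and the only law common to all of them is that of $X^\circ$. Throughout, the filter and $F$ are given, as in an out-of-sample validation. The effect of estimating them is not studied.

## 3 Theory for high thresholds

### 3.1 The critical number of lags

The function $\Lambda$ is strictly convex and vanishes at $0$ and $\alpha_0$. Put

$$\rho=\min_{0\le s\le\alpha_0}e^{\Lambda(s)}\in(0,1),\qquad \underline c=\frac1{\Lambda'(\alpha_0)},\qquad \overline c=\frac{\alpha_0}{\log(1/\rho)}.$$

In the next theorem the series $X=X^{(u)}$ may depend on $u$. Parts (i) and (iii) thus hold uniformly over $\mathcal C_m$.

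**Theorem 3.1.** *Assume (A) and (B). Let $m=m(u)$ be positive integers and let $u\to\infty$.*

*(i) Suppose that $\liminf m/\log u>\overline c$ or, more generally, that $u^{\alpha_0}m\rho^m\to0$. Then, for every choice of $X\in\mathcal C_m$,*

$$\frac{\mathrm P[|X_0|>u]}{v(u)}\to1,\qquad \mathcal L\big(X/u\,\big|\,|X_0|>u\big)\xrightarrow{d}\mathcal L(Y^\circ).$$

*(ii) Suppose that $\limsup m/\log u<\overline c$. Then, for every admissible pair $(\alpha,\Theta)$ with tail process $W\Theta$, there are ergodic $X\in\mathcal C_m$ such that*

$$\frac{\mathrm P[|X_0|>u]}{v(u)}\to\infty,\qquad \mathcal L\big(X/u\,\big|\,|X_0|>u\big)\xrightarrow{d}\mathcal L(W\Theta).$$

*(iii) If $\liminf m/\log u>\underline c$, then $\liminf \mathrm P[|X_0|>u]/v(u)\ge1$ for every choice of $X\in\mathcal C_m$.*

*(iv) If $\limsup m/\log u<\underline c$, then there are ergodic $X\in\mathcal C_m$ with $\mathrm P[|X_0|>u]/v(u)\to0$.*

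Between the two constants, a model that passes every check can err only by understating the probability of an exceedance. It can do so by an unbounded factor, and with an entirely wrong description of the clusters.

**Remark 3.2.** Under the model, the volatility typically takes $\underline c\log u$ steps to climb to level $u$ (Buraczewski et al., 2016) and $\log u/|\Lambda'(0)|$ steps to return. One might expect it to suffice that the law of the residuals be correct over a whole such excursion. It does not. Since $\Lambda$ lies above its tangents at $0$ and $\alpha_0$,

$$\overline c>\underline c+1/|\Lambda'(0)|.$$

The counterexamples in (ii) climb much more slowly than the model does. Any $m$ consecutive steps of such a climb look like a period of almost constant volatility, and the model assigns to such periods a probability of about $\rho^m$. Climbs of this total probability can therefore be hidden. Lemma 2.1 shows that no other mechanism does better.

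### 3.2 Diagnostics of fixed order

We now consider one fixed series and allow the diagnostic to use arbitrary lags.

**Theorem 3.3.** *Assume (A) and (B). Let $m\ge1$, and let $(\alpha,\Theta)$ be admissible with $\mathrm E|Z|^\alpha<\infty$. Then there is a stationary, ergodic series $X$ such that*

*(a) $R_{t_1},\dots,R_{t_m}$ are iid with law $F$ for all $t_1<\dots<t_m$;*

*(b) $X$ is regularly varying with index $\alpha$ and spectral tail process $\Theta$.*

By (2.3), it is necessary that $\mathrm E|Z|^s<\infty$ for all $s<\alpha$, so the moment condition is sharp except at the boundary. For normal innovations it is void. Thus a Gaussian GARCH(1,1) recursion whose innovations are 100-wise independent can be extremally independent, or can have the tail process of a Cauchy autoregression.

Already for $m=2$, the probabilities $\mathrm P[|R_t|>|R_0|\mid \pm R_0>u]$ take their values under the model at every lag and every threshold. The same is true of every other feature of the pairs $(R_0,R_t)$.

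### 3.3 The tail process of the residuals

The last result involves only the filter.

**Theorem 3.4.** *Let $(\alpha,\Theta)$ and $(\kappa,\Xi)$ be admissible. The following are equivalent.*

*(a) There is a stationary series that is regularly varying with index $\alpha$ and spectral tail process $\Theta$, and whose residuals are regularly varying with index $\kappa$ and spectral tail process $\Xi$.*

*(b) Almost surely, $\#\{t\in\mathbb Z:\Xi_t\ne0\}\le\kappa/\alpha$.*

*The series in (a) can be taken ergodic.*

Condition (b) does not involve $\Theta$. Given the two indices, the spectral tail process of the residuals therefore places no restriction on that of the data.

**Remark 3.5.** If $\kappa<2\alpha$, the residuals are extremally independent, whatever the parameters of the filter. Moreover, the residuals of a regularly varying series never have the tail process of a GARCH(1,1) model or of a nontrivial autoregression, since those have infinitely many nonzero entries.

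## 4 Application

Davis et al. (2018, Table 1) fit GARCH(1,1) models with normal innovations to daily returns on the S&P500 index and on the P&G stock. By (2.5), dividing $v(u)$ by ten raises $c\log u$ by about $(c/\alpha_0)\log10$. Table 1 gives these increments for $c=\underline c$ and $c=\overline c$.

| | $a$ | $b$ | $\alpha_0$ | $\rho$ | lags for a lower bound | lags for confirmation |
|---|---|---|---|---|---|---|
| S&P500 | 0.062 | 0.932 | 5.0 | 0.9936 | 80 | 360 |
| P&G | 0.040 | 0.957 | 5.6 | 0.9967 | 160 | 690 |

*Table 1. Additional lags required per tenfold increase of the return period. The values are approximate and are computed from the rounded published parameters.*

These are asymptotic slopes and not finite-threshold bounds. They indicate that, for persistent models, confirming the extremes through the residuals means checking joint independence over years of daily data. A residual diagnostic that rejects remains valid evidence against the model. To obtain evidence in favour of its tail process, one should use the other method of Davis et al. (2018) and estimate the spectral tail process from the data themselves.

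The estimated tail indices of the two series are 3.17 and 3.3. If these are taken as exact, Theorem 3.4 shows that regularly varying residuals with index below 6.3 are extremally independent under every filter of the form (2.1).

This effect occurs for ordinary series. Let $X_t=\phi X_{t-1}+\zeta_t$, where $0<|\phi|<1$ and the $\zeta_t$ are iid and regularly varying with index $\alpha$. The extremes cluster, with $\Theta_t=\phi^t\Theta_0$ for $t\ge0$. By (2.3), $R_t-\zeta_t/\sigma_t$ is bounded, so Breiman's lemma gives $R_0$ the tail index $\alpha$. On $\{|R_0|>u\}$, the volatility $\sigma_t$ is at least a constant multiple of $u$, for each fixed $t\ge1$. Hence, for some $c>0$ and all large $u$,

$$\mathrm P\big[|R_t|>u\,\big|\,|R_0|>u\big]\le\mathrm P[|\zeta_0|>cu^2]=o\big(\mathrm P[|R_0|>u]\big).$$

Every filter (2.1) thus makes joint exceedances rarer than they would be under independence.

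## 5 Proofs

The letter $C$ denotes constants that may change from line to line. Throughout, $s_*$ is the minimizer of $\Lambda$.

### 5.1 Consequences of correct residual marginals

*Proof of Lemma 2.1.* Put $\pi_j=A(R_{-1})\cdots A(R_{-j})$ and, for $k\ge0$,

$$T_k=\sum_{km\le j<(k+1)m}\pi_j,\qquad D_k=\max_{km\le j<(k+1)m}\log(\pi_{j+m}/\pi_j).$$

The sequence $(D_k)$ is stationary, and $T_{k+1}\le e^{D_k}T_k$. Let $c=\log(1+1/\varepsilon)$. If $\sum_{i<k}(D_i+c)\le0$ for all $k\ge1$, then

$$\sum_{k\ge1}T_k\le T_0\sum_{k\ge1}e^{-ck}=\varepsilon T_0,$$

which says that $\sigma_0^\delta\le(1+\varepsilon)\sigma_{0,m}^\delta$. Otherwise, $k^{-1}\sum_{i<k}(D_i+c+1)^+>1$ for some $k$. By the maximal ergodic inequality, this has probability at most

$$\mathrm E[(D_0+c+1)^+]\le m\,\mathrm E[(\log\pi_m+c+1)^+].\qquad\square$$

*Proof of Theorem 3.1(i).* Fix $d\ge0$ and $\varepsilon>0$, and put $m'=m-2d$. The vector $(X_{t,m'})_{|t|\le d}$ is a function of $m$ consecutive residuals, so it has the same law for $X$ as for $X^\circ$. Couple the two series so that these vectors coincide.

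Apply Lemma 2.1 to both series, with $m'$ in place of $m$, and use $x^+\le e^{\theta x}/\theta$ with $\theta=s_*/\delta$. Outside an event of probability at most $C_{d,\varepsilon}m\rho^m=o(v(u))$, each $X_t$ with $|t|\le d$ equals $X_t^\circ$ times a factor in $[(1+\varepsilon)^{-1},1+\varepsilon]$.

Let $\psi$ be a bounded Lipschitz function of the coordinates $-d,\dots,d$. The difference between $\mathrm E[\psi(X/u);|X_0|>u]$ and the same quantity for $X^\circ$ is at most

$$o(v(u))+C\,\mathrm P\Big[\frac u{1+\varepsilon}<|X_0^\circ|\le(1+\varepsilon)u\Big]+C\,\mathrm E\Big[1\wedge\frac\varepsilon u\max_{|t|\le d}|X_t^\circ|;\ |X_0^\circ|>u\Big].$$

Divide by $v(u)$, let $u\to\infty$, and then let $\varepsilon\to0$. By regular variation of $X^\circ$, the bound tends to zero. Both assertions follow. $\square$

*Proof of Theorem 3.1(iii).* For $0<s<\alpha_0$, the variable

$$|X_0^\circ|^\delta-|X^\circ_{0,m}|^\delta=|Z_0|^\delta A(Z_{-1})\cdots A(Z_{-m})(\sigma^\circ_{-m})^\delta$$

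exceeds $\varepsilon u^\delta$ with probability at most $C_{s,\varepsilon}u^{-s}e^{m\Lambda(s)}$. Since $\liminf m\Lambda'(\alpha_0)/\log u>1$, this is $o(v(u))$ when $s$ is close enough to $\alpha_0$. Now $|X_0|\ge|X_{0,m}|$, and $X_{0,m}$ has the law of $X^\circ_{0,m}$. Therefore

$$\mathrm P[|X_0|>u]\ge v\big((1+\varepsilon)^{1/\delta}u\big)-o(v(u)).$$

Let $u\to\infty$ and then $\varepsilon\to0$. $\square$

### 5.2 Three tools

In all our constructions, the residuals are obtained by joining iid blocks. A *block* is a finite real vector $(z_1,\dots,z_\ell)$. Put $\Pi_t=A(z_1)\cdots A(z_t)$, with $\Pi_0=1$, and define

$$\tilde\sigma_1^\delta=\omega,\qquad \tilde\sigma_{t+1}^\delta=\omega+A(z_t)\tilde\sigma_t^\delta,\qquad \tilde X_t=\tilde\sigma_tz_t.$$

These quantities depend on the block alone. Write the actual volatility at the start of the block as $\sigma_1=\omega^{1/\delta}S$, where $S\ge1$. Then $\sigma_t^\delta=\tilde\sigma_t^\delta+\omega(S^\delta-1)\Pi_{t-1}$. The ratio $\Pi_{t-1}/\tilde\sigma_t^\delta$ is nonincreasing in $t$, so for $0\le n<t\le\ell+1$,

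$$\omega\Pi_{t-1}\le\Pi_n\tilde\sigma_t^\delta,\qquad 1\le(\sigma_t/\tilde\sigma_t)^\delta\le1+(S^\delta-1)\Pi_n. \tag{5.1}$$

In particular, $|X_t|\le S|\tilde X_t|$.

**Lemma 5.1.** *Join a two-sided iid sequence of blocks so that one of them occupies the times $1,\dots,\ell$, and write $\mathrm E^0$ for expectation in this arrangement. Suppose that, for some $s>0$,*

$$\mathrm E^0\ell<\infty,\qquad \mathrm E^0\Pi_\ell^{s/\delta}\le1/2,\qquad \mathrm E^0\tilde\sigma_{\ell+1}^s\le C_0.$$

*Then the series in (2.2) converges, $S$ is independent of that block, and $\mathrm E^0S^s$ is bounded in terms of $C_0$, $s$ and the filter. The formula*

$$\mathrm E\,\psi(X)=\frac1{\mathrm E^0\ell}\,\mathrm E^0\sum_{t=1}^\ell\psi\big((X_{t+i})_{i\in\mathbb Z}\big) \tag{5.2}$$

*defines a stationary, ergodic series whose residuals are the block entries.*

*Suppose further that $\ell\ge m$ and that, given $\ell$, any $m$ consecutive entries of a block are iid with law $F$. Then the residuals have the same property. This also holds with the word "consecutive" omitted.*

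*Proof.* Across a block, $\sigma_{\ell+1}^\delta-\omega=(\tilde\sigma_{\ell+1}^\delta-\omega)+\Pi_\ell(\sigma_1^\delta-\omega)$. Iterate this over the past blocks. Minkowski's inequality if $s\ge\delta$, or subadditivity if $s<\delta$, gives convergence and the moment bound.

Formula (5.2) is the usual stationary version of a regenerative sequence. It is ergodic because it is a tower of finite mean height over an iid sequence. The volatilities are stationary and satisfy the recursion of the filter, so they are given by (2.1). Finally, given all block lengths and the position of the origin, the blocks are independent with their conditional laws. This proves the last assertion. $\square$

The next lemma allows us to change the law of a block while keeping its low-order marginals. For an $F^{\otimes\ell}$-integrable function $f$ and $I\subset\{1,\dots,\ell\}$, let $f_I$ be the result of integrating out the coordinates outside $I$.

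**Lemma 5.2.** *Let $f\ge0$ and $\ell\ge m$.*

*(a) Suppose that $f_I\le B$ for all intervals $I$ of length $m$. Then there is a function $g$ with $|g|\le\ell B$ and $g_I=f_I$ for all these intervals.*

*(b) Suppose that $f_I\le B^{|I|}$ whenever $|I|\le m$. Then there is a function $g$ with $|g|\le(\ell+1)^m(1+B)^m$ and $g_I=f_I$ for all these sets. It is a sum of functions of at most $m$ coordinates each.*

*Proof.* We use the identity $(f_J)_I=f_{J\cap I}$.

For (a), list the intervals from left to right as $I_1,I_2,\dots$, and put $g=\sum_if_{I_i}-\sum_if_{I_i\cap I_{i+1}}$. Both sums lie in $[0,\ell B]$. In $g_{I_k}$, the term from $I_i$ cancels that from $I_i\cap I_{i+1}$ if $i<k$, and that from $I_{i-1}\cap I_i$ if $i>k$. Only $f_{I_k}$ remains.

For (b), take the components $f^J=\sum_{T\subset J}(-1)^{|J\setminus T|}f_T$ of Hoeffding (1948), and put $g=\sum_{|J|\le m}f^J$. We have $|f^J|\le(1+B)^{|J|}$. Moreover, $(f^J)_I$ equals $f^J$ if $J\subset I$ and zero otherwise, and $\sum_{J\subset I}f^J=f_I$. $\square$

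To verify the hypotheses we use the following observation. Let each $f_t(\,\cdot\mid z_1,\dots,z_{t-1})$ be a probability density with respect to $F$. Integrating from the last coordinate to the first shows that

$$f\le B\prod_{t\notin I}f_t\quad\Longrightarrow\quad f_I\le B. \tag{5.3}$$

The third tool reduces a spectral tail process to deterministic clusters. For a finite vector $q$, extended by zeros, define a measure on $\mathbb R^{\mathbb Z}$ by

$$\nu_q(\psi)=\sum_{j:\,q_j\ne0}|q_j|^\alpha\,\psi\big((q_{j+t}/|q_j|)_{t\in\mathbb Z}\big).$$

**Lemma 5.3.** *If $(\alpha,\Theta)$ is admissible, there are finite vectors $q^{(h)}$, $h\ge1$, with nonzero entries and $\sum_j|q_j^{(h)}|^\alpha=1$, such that $\nu_{q^{(h)}}\to\mathcal L(\Theta)$ weakly.*

*Proof.* Fix finitely many bounded continuous functions $\psi$ of the coordinates $-d,\dots,d$, including $\psi=1$. It suffices to approximate their expectations simultaneously.

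Let $X'$ be a stationary series that realizes $(\alpha,\Theta)$. By Basrak and Segers (2009, Theorem 2.1), the vector $(X'_1,\dots,X'_n)$ is regularly varying. Let $\varsigma_n$ be its angular measure, for the normalization $\mathrm P[|X_0'|>u]$. Then $\int|q_j|^\alpha\,\varsigma_n(dq)=1$ for all $j$. For $d<j\le n-d$, the $j$th term of $\nu_q(\psi)$ has $\varsigma_n$-integral $\mathrm E\psi(\Theta)$. Hence

$$n^{-1}\int\nu_q(\psi)\,\varsigma_n(dq)\to\mathrm E\psi(\Theta).$$

The map $q\mapsto\nu_q(\psi)$ is continuous on $\mathbb R^n$. With an arbitrarily small error, we may therefore replace $\varsigma_n/n$ by finitely many atoms $q^i$ with weights $w_i$. Join the vectors $w_i^{1/\alpha}q^i$, with $d$ zeros between neighbours. The resulting vector $q$ satisfies $\nu_q(\psi)=\sum_iw_i\nu_{q^i}(\psi)$. It remains to perturb its zero entries and to normalize it. $\square$

### 5.3 Sharpness of the two constants

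*Proof of Theorem 3.1(ii).*

**Step 1: the law of a slow climb.** Choose $J>\log(1/\rho)$ and $0<s'<s<\alpha_0$ with $\limsup m/\log u<s'/J$. Since the classes $\mathcal C_m$ decrease, we may assume that $m=\lfloor s'\log u/J\rfloor$.

Consider the tilted laws $F_\theta(dz)=A(z)^{\theta/\delta}e^{-\Lambda(\theta)}F(dz)$. We have $\int\log A\,dF_\theta=\delta\Lambda'(\theta)$, and the relative entropy of $F_\theta$ with respect to $F$ is $\theta\Lambda'(\theta)-\Lambda(\theta)$. As $\theta\downarrow s_*$, the first quantity stays positive and the second tends to $\log(1/\rho)$. Conditioning such an $F_\theta$ on a large compact interval gives a law $G$ with

$$\int\log A\,dG>0,\qquad 0\le\int\log\frac{dG}{dF}\,dG<J.$$

Both integrands are bounded on the support of $G$.

Put $\lambda=e^{\Lambda(s)}<1$. Take an integer $n\ge m$ of order $\log u$, so large that $n\int\log A\,dG\ge2\delta\log u$ and $\lambda^nu^s\to0$. All blocks will have length $\ell=4n$.

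We shall use the following consequence of (2.2). If $\tilde\sigma_t=x$ and the next $j$ entries are iid with law $F$, then

$$\mathrm E\,\tilde\sigma_{t+j}^s\le C(1+\lambda^jx^s). \tag{5.4}$$

**Step 2: a block that contains a cluster.** Fix a vector $q=(q_1,\dots,q_N)$ from Lemma 5.3, a small $\eta>0$, and an integer $k$ with $b^k\le\eta^{2\delta}$. Unindexed constants do not depend on $q$ or $\eta$. Let $W$ be Pareto($\alpha$), and let $U_1,U_2,\dots$ be uniform on $[-1,1]$, all independent. Generate a block in four stages.

1. Draw $n$ entries from $F$.
2. Draw entries from $G$ until $\tilde\sigma\ge\eta u$.
3. Choose the next $N+k$ entries so that $\tilde X$ takes the values $u\{(W\wedge\eta^{-1})q_j+\eta U_j\}$, for $j=1,\dots,N+k$.
4. Draw the remaining entries from $F$.

Let $\mathcal T$ be the event that the following three requirements hold:

- stage 1 ends with $\tilde\sigma<\eta u$;
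- stage 2 has at most $n$ entries;
- the product of $dG/dF$ over any $m$ or fewer consecutive entries of stage 2 is at most $e^{Jm}$.

As soon as a requirement fails, complete the block with draws from $F$. The three requirements hold with probability tending to one. This follows from (5.4) for the first and from the law of large numbers for the second. For the third, use Hoeffding's inequality and a union bound over at most $nm$ intervals.

On $\mathcal T$, and for large $u$, stage 3 starts with $\eta u\le\tilde\sigma\le C\eta u$. During that stage,

$$\eta b^{(N+k)/\delta}\le\tilde\sigma/u\le C/\eta.$$

By the choice of $k$, the stage ends with $\tilde\sigma\le C\eta u$. Given $W$ and the past, each of its entries is uniform on an interval. These intervals lie in a fixed compact set, and their lengths are bounded below. By (A), the conditional densities with respect to $F$ are bounded by a constant depending on $q$ and $\eta$.

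Let $f$ be the density, with respect to $F^{\otimes\ell}$, of the law of the block restricted to $\mathcal T$. Apply (5.3) conditionally on $W$. For every interval $I$ of length $m$, we get

$$f_I\le B:=C_{q,\eta}\,e^{Jm}\le C_{q,\eta}\,u^{s'}.$$

**Step 3: hiding this block.** Take $g$ from Lemma 5.2(a), put $p=1/(\ell B)$, and give the blocks the density

$$(1-pg)+pf. \tag{5.5}$$

We call the two terms the *ordinary* part and the *planted* part. The first lies in $[0,2]$. Under (5.5), any $m$ consecutive entries are iid with law $F$.

The ordinary part contributes at most $2\lambda^\ell$ to $\mathrm E^0\Pi_\ell^{s/\delta}$, and at most $C$ to $\mathrm E^0\tilde\sigma_{\ell+1}^s$. In the planted part, stage 4 has at least $n$ entries. By (5.1) and (5.4), its contributions are at most $C\lambda^nu^s$ and $C$. Lemma 5.1 thus yields an ergodic $X\in\mathcal C_m$, with $\mathrm E^0S^s\le C$ for large $u$.

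**Step 4: the exceedances.** By Markov's inequality, the ordinary part contributes at most $C\ell u^{-s}=o(p)$ to the expected number of exceedances of $u$ in a block.

Now consider the planted part without its factor $p$. The event $\{S^\delta\Pi_n>1/n\}$ has probability at most $Cn^{s/\delta}\lambda^n=o(1/\ell)$, so it may be discarded. By (5.1), we then have $X_t=\tilde X_t(1+O(1/n))$ for $t>n$.

Stage 1 contains at most $Cnu^{-s}=o(1)$ exceedances on average. In stage 2 and in the last $k$ steps of stage 3, we have $|X_t|\le C\eta u<u$. By (5.4), stage 4 contains at most $C\eta^s+o(1)$ exceedances on average.

There remain the first $N$ positions of stage 3. Fix $d$, and note that $k\ge d$ for small $\eta$. At lag $t$ from the $j$th of these positions, with $|t|\le d$, the value of $X/u$ is

$$(W\wedge\eta^{-1})q_{j+t}+O(\eta)+o(1).$$

For positions before stage 3, this follows from (2.3).

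Let $\psi$ be a bounded Lipschitz function of the coordinates $-d,\dots,d$. Let first $u\to\infty$ and then $\eta\to0$. By (5.2), the upper and lower limits of $(\ell/p)\,\mathrm E[\psi(X/u);|X_0|>u]$ both tend to

$$\sum_{j=1}^N\mathrm E\big[\psi\big((Wq_{j+t})_t\big);\,W|q_j|>1\big]=\int\mathrm E\,\psi(W\vartheta)\,\nu_q(d\vartheta).$$

The identity uses $|q_j|\le1$. With $\psi=1$ and $\eta$ small, it follows that $\mathrm P[|X_0|>u]\ge p/(2\ell)\ge u^{-s}$ for large $u$.

By Lemma 5.3, we can therefore choose $q$ and $\eta$ so that, for all large $u$, the conditional law of $X/u$ lies in any given weak neighbourhood of $\mathcal L(W\Theta)$ and $\mathrm P[|X_0|>u]\ge u^{-s}$. Let the neighbourhood shrink sufficiently slowly with $u$. Since $s<\alpha_0$, both assertions follow. $\square$

*Proof of Theorem 3.1(iv).* Choose $c<\underline c$ and an integer $K$ with $\limsup m/\log u<c(1-3/K)$. Put $k=\lfloor c\log u/K\rfloor$, $n=Kk$ and $\ell=n^2$. Split the $n$ times preceding $t$ into $K$ stretches of length $k$. Let $E_t$ be the event that the product of the $A(R_i)$ over each stretch exceeds one.

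We first show that, under the model,

$$\mathrm P[|X_0^\circ|>u,\ E_0^c]=o(v(u)). \tag{5.6}$$

Write $|X_0^\circ|^\delta=|X^\circ_{0,n}|^\delta+|Z_0|^\delta\pi_n(\sigma^\circ_{-n})^\delta$, where $\pi_n=A(Z_{-1})\cdots A(Z_{-n})$. For $s$ slightly above $\alpha_0$ we have $c\Lambda(s)<s-\alpha_0$. So the first term exceeds $u^\delta/2$ with probability at most $Cu^{-s}e^{n\Lambda(s)}=o(v(u))$.

For the second term, use $\mathrm P[\sigma_0^\circ>x]\le Cx^{-\alpha_0}$. The probability that it exceeds $u^\delta/2$ while $E_0$ fails is at most $Cu^{-\alpha_0}\mathrm E[\pi_n^{\alpha_0/\delta};E_0^c]$. The last expectation is the probability of $E_0^c$ for iid entries with law $F_{\alpha_0}$. It tends to zero by the law of large numbers, since $\Lambda'(\alpha_0)>0$. This proves (5.6).

On blocks of length $\ell$, let $f$ be the indicator of $\bigcup_{n<t\le\ell}E_t$. For each $t$, an interval $I$ of length $m$ misses at least one of the $K$ stretches. The product over that stretch exceeds one with probability at most $\rho^k$. Hence $f_I\le\ell\rho^k$, and Lemma 5.2(a) gives a function $g$ with $|g|\le\tau:=\ell^2\rho^k\to0$. Give the blocks the density

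$$1-\frac{f-g}{1+\tau}.$$

It lies in $[0,2]$, it is at most $2\tau$ where $f=1$, and it makes any $m$ consecutive entries iid with law $F$. Lemma 5.1, with any fixed $s\in(0,\alpha_0)$, yields an ergodic $X\in\mathcal C_m$.

For $1\le t\le\ell$, define $X'_t$ by starting the recursion from $\sigma^\delta=\omega$ at the beginning of the preceding block. The two blocks have joint density at most 4. So $|X_t|^\delta-|X'_t|^\delta$ has a moment of order $s/\delta$ bounded by $Ce^{\ell\Lambda(s)}=o(v(u))$. Under the product law, $|X_t'|\le|X_t^\circ|$. With $u'=2^{-1/\delta}u$, formula (5.2) now gives

$$\mathrm P[|X_0|>u]\le\frac{4n}\ell\,v(u')+4\tau\,v(u')+4\,\mathrm P[|X_0^\circ|>u',E_0^c]+o(v(u)).$$

By (5.6), the right-hand side is $o(v(u))$. $\square$

### 5.4 Planting clusters at all levels

Fix an admissible pair $(\alpha,\Theta)$ and vectors $q^{(h)}$ from Lemma 5.3, of lengths $N_h$. Put $b_1=(1+b)/2$ and

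$$\varepsilon_h=\varepsilon_0h^{-1}\min_j|q^{(h)}_j|,$$

where $\varepsilon_0\in(0,1)$ is a small constant depending only on the filter.

Given $h$ and $r\ge2/\varepsilon_h$, write $q=q^{(h)}$ and $\varepsilon=\varepsilon_h$. Let $n=\lceil\delta\log r/\log(1/b_1)\rceil$ and $k=\lfloor\log_2(\varepsilon r)\rfloor$. Consider the target path

$$(x_1,\dots,x_\ell)=(\underbrace{0,\dots,0}_{n},\ 2,4,\dots,2^k,\ rq_1,\dots,rq_{N_h},\ \underbrace{0,\dots,0}_{n}).$$

We call its second part the *ramp* and its third part the *core*. Define a block recursively by $z_t=x_t/\tilde\sigma_t+\varepsilon U_t$, where the $U_t$ are iid and uniform on $[-1,1]$. Thus $\tilde X_t=x_t+\varepsilon U_t\tilde\sigma_t$.

For small $\varepsilon_0$ we have $A(z)\le b_1$ whenever $|z|\le\varepsilon$, and

$$\tilde\sigma_{t+1}^\delta\le\omega+b_1\tilde\sigma_t^\delta+C|x_t|^\delta.$$

Hence $\tilde\sigma_t\le C$ in the first part, $\tilde\sigma_t\le Cx_t$ on the ramp, and $\tilde\sigma_t\le Cr$ on the core. After $j$ steps of the last part, $\tilde\sigma_t\le C(1+rb_1^{j/\delta})$. Reducing $\varepsilon_0$ if necessary, we get $|\tilde X_t|\ge|x_t|/2$ on the ramp and the core, and so $\tilde\sigma_{t+1}\ge|x_t|/C$ there. Together with (5.1), these bounds give the following properties.

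**(P1)** At the $j$th core position, $|\tilde X_t-rq_j|\le C\varepsilon r$. At distance $j\ge1$ from the core, $|\tilde X_t|\le C\varepsilon(1+r\theta^j)$, where $\theta=\max(1/2,b_1^{1/\delta})$.

**(P2)** All entries satisfy $|z_t|\le C/\varepsilon$. By (A), their conditional densities with respect to $F$, given the past, are bounded by a number $M_h$ that does not depend on $r$.

**(P3)** We have $\Pi_n\le r^{-\delta}$, $\tilde\sigma_{\ell+1}\le C$ and $\Pi_\ell\le Cr^{-\delta}$.

We now let $h$ grow slowly with $r$. Choose $e<r_1<r_2<\dots$ such that $\log\log r_{h+1}-\log\log r_h\ge h$ and

$$\log r_h\ge\max_{i\le h+1}\max(N_i,\ C/\varepsilon_i,\ M_i),$$

with $C\ge1$ as in (P2). Put $\varphi(r_h)=h$ and interpolate linearly in $\log\log r$. Then $\varphi(r)\to\infty$ and $\varphi(r^2)-\varphi(r)\to0$.

For $r\ge r_1$, let $\mathrm P_r$ be the law of the above block when $h$ is drawn with probabilities $w_h(r)=(1-|\varphi(r)-h|)^+$. Its length is of order $\log r$. Its entries, and their conditional densities given $h$ and the past, are bounded by $\log r$.

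**Proposition 5.4.** *Suppose that a block law satisfies the moment conditions of Lemma 5.1 with $s=\alpha$. Suppose also that it is the sum of a planted part*

$$c\int_{r_0}^\infty\mathrm P_r\,\alpha r^{-\alpha-1}\,dr,\qquad c>0,\quad r_0\ge r_1,$$

*and an ordinary part under which $\sum_{t\le\ell}|\tilde X_t|^\alpha$ is integrable. Then $X$ is regularly varying with index $\alpha$ and spectral tail process $\Theta$.*

*Proof.* Let $\psi$ be continuous on $[-\infty,\infty]^{2d+1}$. By (5.2), it suffices to show that

$$u^\alpha\,\mathrm E^0\sum_{t=1}^\ell\psi\big((X_{t+i}/|X_t|)_{|i|\le d}\big)\,\mathbf 1(|X_t|>u)\to c\,\mathrm E\psi(\Theta). \tag{5.7}$$

Indeed, replacing $u$ by $uy$ for $y\ge1$ then gives (1.1). Since $|X_t|\le S|\tilde X_t|$, the sum $\sum_t|X_t|^\alpha$ is integrable under the ordinary part. That part therefore contributes $o(1)$.

For the planted part, first fix the value of $S$. Blocks with $r<u^{3/4}$ have no exceedance once $u$ is large. Blocks with $r>u^{3/2}$ contribute at most $Cu^{-\alpha/2}\log u$. In the remaining range, $\varphi(r)=\varphi(u)+o(1)$ uniformly. So at most three values of $h$ occur, they tend to infinity, and $w_h(r)=w_h(u)+o(1)$. Let $\bar\varepsilon$ be the largest of the corresponding $\varepsilon_h$. By (P1), the positions outside the core contribute at most $C\sum_j(S\bar\varepsilon\theta^j)^\alpha=o(1)$.

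Consider the $j$th core position. We use (P1), (P3), (5.1) and the bound $\varepsilon_h/|q_j|\le1/h$. They show that, uniformly in $j$, the value $|X_t|$ equals $r|q_j|(1+o(1))$ and the factor $\psi$ equals $\psi((q_{j+i}/|q_j|)_i)+o(1)$. Since $1/|q_j|\le2\log u$, we also have, uniformly in $j$,

$$u^\alpha\int_{u(1+o(1))/|q_j|}^{u^{3/2}}\alpha r^{-\alpha-1}\,dr=|q_j|^\alpha(1+o(1)).$$

The core therefore contributes $c\sum_hw_h(u)\nu_{q^{(h)}}(\psi)+o(1)$, which tends to $c\,\mathrm E\psi(\Theta)$.

It remains to integrate over $S$. Let $H(u)$ be the planted contribution for $S=1$ and $\psi=1$. It converges as $u\to\infty$ and is at most $u^\alpha\mathrm E^0\ell$, so it is bounded on $(0,\infty)$. For general $S$ and $\psi$, the contribution is at most $\|\psi\|_\infty S^\alpha H(u/S)$ in absolute value. Since $\mathrm E^0S^\alpha<\infty$, dominated convergence gives (5.7). $\square$

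*Proof of Theorem 3.3.* We first construct a $2m$-wise independent sequence that generates no significant extremes. Divide $\mathbb R$ into $K$ intervals $J_0,\dots,J_{K-1}$ of equal $F$-probability, and put

$$\chi(i)=\log\mathrm E\big[A(Z)^{\alpha/\delta}\,\big|\,Z\in J_i\big].$$

Let $K\to\infty$ along the powers of two. Since $A\ge b$, martingale convergence in $L^1$ gives

$$K^{-1}\sum_i\chi(i)\to(\alpha/\delta)\,\mathrm E\log A(Z)<0.$$

Fix a $K$ for which this average is negative.

Let $V_0,\dots,V_{2m-1}$ be iid and uniform on $[0,1)$, and put

$$\xi_t=\sqrt2\,t^{2m}+\sum_{i<2m}V_it^i\pmod 1.$$

Any $2m$ of the $\xi_t$ are iid uniform. Indeed, the Vandermonde matrix is invertible, so all their nontrivial joint Fourier coefficients vanish. Given $(\xi_t)$, draw the $z_t$ independently from $F$ conditioned on $J_{\lfloor K\xi_t\rfloor}$. Let $\mu_\ell$ be the law of $(z_1,\dots,z_\ell)$. Under $\mu_\ell$, any $2m$ entries are iid with law $F$.

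By Weyl (1916), the values of a nonconstant polynomial with a fixed irrational leading coefficient are equidistributed modulo one, uniformly in the other coefficients. A shift of $t$ changes only those other coefficients. Hence there is $\lambda<1$ such that, for all $t$ and $j$,

$$\mathrm E\Big[\prod_{i=t+1}^{t+j}A(z_i)^{\alpha/\delta}\,\Big|\,\xi\Big]=\exp\sum_{i=t+1}^{t+j}\chi(\lfloor K\xi_i\rfloor)\le C\lambda^j.$$

Also, $\mathrm E[|z_t|^\alpha\mid\xi]\le K\,\mathrm E|Z|^\alpha$. It follows that, under $\mu_\ell$,

$$\mathrm E\,\Pi_\ell^{\alpha/\delta}\le C\lambda^\ell,\qquad \mathrm E\,\tilde\sigma_t^\alpha\le C,\qquad \mathrm E|\tilde X_t|^\alpha\le C. \tag{5.8}$$

Next, fix $r\ge r_0$ and $h$ with $w_h(r)>0$. Let $f$ be the density of the corresponding planted block with respect to $F^{\otimes\ell}$. By (P2) and (5.3), $f_I\le(\log r)^{|I|}$. If $r_0$ is large, Lemma 5.2(b) gives a function $g$ with $|g|\le(\log r)^{3m}$. Put $p=(\log r)^{-3m}$ and define the block law

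$$(1-pg)\,\mu_\ell+p\,f\,F^{\otimes\ell}. \tag{5.9}$$

Both terms are nonnegative. Let $\psi$ be a bounded function of at most $m$ coordinates. Then $\psi g$ is a sum of functions of at most $2m$ coordinates, so

$$\int\psi g\,d\mu_\ell=\int\psi g\,dF^{\otimes\ell}=\int\psi f\,dF^{\otimes\ell}.$$

Thus (5.9) is a probability law under which any $m$ entries are iid with law $F$.

Finally, draw $r>r_0$ with density proportional to $(\log r)^{3m}r^{-\alpha-1}$. Then draw $h$ with probabilities $w_h(r)$, and draw the block from (5.9). The second term of (5.9) produces a planted part of the form required in Proposition 5.4. The first term is at most $2\mu_\ell$. By (5.8) and (P3), the remaining hypotheses hold if $r_0$ is large. Lemma 5.1 gives (a), and Proposition 5.4 gives (b). $\square$

*Proof of Theorem 3.4.* Put $N=\lfloor\kappa/\alpha\rfloor$. Suppose that (a) holds and (b) fails. Then there are $t_1<\dots<t_{N+1}$ and $\varepsilon>0$ with $\mathrm P[\min_i|\Xi_{t_i}|>\varepsilon]>0$. By (2.4) and the portmanteau theorem, there is $c>0$ such that, for large $u$,

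$$\mathrm P[|X_0|>cu^{N+1}]\ge\mathrm P\big[\min_i|R_{t_i}|>\varepsilon u\big]\ge c\,\mathrm P[|R_0|>u].$$

Comparing indices of regular variation gives $(N+1)\alpha\le\kappa$, a contradiction.

Conversely, assume (b). Divide $\Xi$ by $(\sum_t|\Xi_t|^\kappa)^{1/\kappa}$, and let $Q$ be the finite vector that runs from its first to its last nonzero entry. Janßen (2019, Theorem 2.4) shows that a spectral tail process of index $\kappa$ with $\sum_t|\Xi_t|^\kappa<\infty$ satisfies

$$\mathrm E\psi(\Xi)=\mathrm E\sum_{j:\,Q_j\ne0}|Q_j|^\kappa\,\psi\big((Q_{j+t}/|Q_j|)_t\big) \tag{5.10}$$

for all bounded measurable $\psi$.

Let $V$ be independent of $Q$, with $\mathrm P[V>x]=x^{-\kappa}(1+\log x)^{-2}$ for $x\ge1$. Then $\mathrm EV^{N\alpha}\le\mathrm EV^\kappa<\infty$. An ordinary block consists of $VQ$ with $k_0+\lfloor\log V\rfloor$ zeros on either side. If $Q$ has more than $\log V$ entries, we omit $VQ$ and keep only the zeros. The mean length is finite.

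Such a block has at most $N$ nonzero entries, each bounded by $V$. So the product of $A$ over any $j$ consecutive entries is at most $CV^{\delta N}b^j$. Using $|\tilde X_t|\le C\tilde\sigma_{t+1}$, we obtain

$$\tilde\sigma_t\le CV^N,\qquad \sum_t|\tilde X_t|^\alpha\le CV^{N\alpha},\qquad \Pi_\ell\le CV^{\delta N}b^{2k_0}.$$

Let each block be ordinary with probability $1/2$. Otherwise draw it from $\mathrm P_r$, where $r/r_0$ is Pareto($\alpha$). In the definition of $\mathrm P_r$, any $F$ satisfying (A) may be used. If $k_0$ and $r_0$ are large, Proposition 5.4 applies, and $X$ has index $\alpha$ and spectral tail process $\Theta$.

It remains to treat the residuals. A planted block has an entry exceeding $u$ in modulus only if $r>e^u$, so these blocks are negligible compared with $\mathrm P[V>u]$. An ordinary block has such an entry only if $V>u$. For large $u$, its padding then covers any fixed number of lags. Given $Q$, the probability that the entry $VQ_j$ is present and exceeds $u$ in modulus, divided by $\mathrm P[V>u]$, is at most one and tends to $|Q_j|^\kappa$. There are at most $N$ such entries. By (5.2), (5.10) and dominated convergence,

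$$\frac{\mathrm E\big[\psi\big((R_t/|R_0|)_t\big);\,|R_0|>u\big]}{\mathrm P[V>u]}\to\frac{\mathrm E\psi(\Xi)}{2\,\mathrm E^0\ell}$$

for every bounded continuous function $\psi$ of finitely many coordinates. Thus $R$ is regularly varying with index $\kappa$ and spectral tail process $\Xi$. $\square$
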